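# Patience and Delays in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The folk theorem says that patient players who see each other's actions can sustain any payoff in the interior of the feasible and individually rational set. Often, however, news of an action reaches each player after a random lag that the others cannot see. For unbounded lags and no communication, Fudenberg, Ishii and Kominers (2014) proved a folk theorem for two players. They left open the case of more players, and asked how quickly the lags may grow with patience. We answer both questions for reports that are accurate when they arrive. The folk theorem holds for any number of players and every fixed lag distribution under which a report has some chance of reaching everybody. If the distribution varies with the discount factor $\delta$, an expected lag of $o(1/(1-\delta))$ suffices, and this order cannot be improved.

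## 1 Introduction

Repeated games explain how self-interested parties cooperate without contracts. A player who cheats today is punished tomorrow, and a patient player prefers not to cheat. The folk theorem makes this precise for any number of players (Fudenberg and Maskin, 1986).

The argument requires everybody to learn of a deviation at once. In practice, a firm hears of a rival's secret discount when a customer happens to mention it. The parties to a treaty discover a violation on different dates, and some never do. A player who has seen a deviation then cannot tell who else has seen it. If he punishes, a third player may take him for the original offender.

This last difficulty appears only with three or more players. We show that it can be overcome with ideas from the analysis of delays in reinforcement learning.

### 1.1 Related Work

Abreu et al. (1991) study lags that are public and fixed. Kinateder (2013) allows deterministic lags that differ between players.

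The closest work is Fudenberg, Ishii and Kominers (2014), who introduce private random lags. Following Ellison (1994), they divide the game into many interleaved threads, so that a signal usually arrives before its thread is played again. This deals with bounded lags. For unbounded lags they prove two folk theorems. One requires two players, almost-perfect signals and a small probability that a signal is lost. The other requires cheap talk after every period. They note that the first proof does not extend to more players, and they leave open how fast lags can grow as $\delta\to1$. To our knowledge, neither question has been answered, even for error-free signals. The private monitoring theorems of Hörner and Olszewski (2006) and Sugaya (2022) assume that signals arrive without lag.

Threads have a counterpart in online learning, where one runs many copies of an algorithm (Joulani et al., 2013). Howson, Pike-Burke and Filippi (2021) avoid such copies in reinforcement learning. They use the fact that at most $\psi$ observations are missing at any time, where $\psi$ is the expected delay up to constants and logarithms. An observed counter is then within $\psi$ of the true one. Delay therefore matters only while a counter is of order $\psi$ (active updating), or at the ends of a few epochs (lazy updating). We apply this idea to evidence of cheating.

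Several other ingredients are borrowed. Controlling a player's payoff through an opponent's private state is due to Piccione (2002) and Ely and Välimäki (2002). Announcing these states at the start of a block, with one held by each player's neighbour, is due to Hörner and Olszewski (2006). Cancelling a player's payoffs after rare events outside his control is used by Deb et al. (2020) and Sugaya (2022). Random inspections appear in Ben-Porath and Kahneman (2003).

### 1.2 Contributions

We give two equilibrium constructions. Both allow any number of players, mixed minmax actions and lags that are correlated across players. Neither uses cheap talk or public randomisation.

Under *active monitoring*, each player counts the deviations he has seen and reacts once the count exceeds $\psi$. By then everybody has seen at least one, so nobody blames the punisher. This supports every payoff whose distance from the boundary is at least about $\sqrt{(1-\delta)(1+\mathbb E[\tau])}$ (Theorem 1).

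Under *lazy monitoring*, players revise their behaviour only at the end of an epoch, using evidence that arrived in time. The rate is slower, but most reports may be lost for ever (Theorem 2).

Section 5 shows that our growth condition on the expected lag is sharp. We do not treat reports that can be wrong.

## 2 Preliminaries

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$ with at least two elements, two of which are labelled $0$ and $1$. His payoff is $u_i:A\to[0,1]$, where $A=\prod_iA_i$. Define

$$\underline v_i=\min_{\alpha\in\prod_{j\ne i}\Delta(A_j)}\ \max_{a_i}u_i(a_i,\alpha),\qquad \bar v_i=\max_a u_i(a),$$

and let $\alpha^i$ and $\bar a^i$ attain these values. Let

$$V^*=\{v\in\operatorname{conv}u(A):v_i\ge\underline v_i\text{ for all }i\},\qquad V_\rho=\{v:v+[-\rho,\rho]^n\subseteq V^*\}.$$

The union of the sets $V_\rho$ over $\rho>0$ is the interior of $V^*$. Throughout, we fix $v\in V_\rho$, so $\rho\le1/2$. The game is played in periods $t=0,1,\dots$, and player $i$ maximises the expectation of $(1-\delta)\sum_t\delta^tu_i(a_t)$.

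### 2.1 Scripts

We divide time into blocks of $L$ periods, where $(1-\delta)L\le1/2$. Within a block, periods are numbered $0,\dots,L-1$ and have weights

$$\omega_t=\frac{\delta^t}{\sum_{s<L}\delta^s}\le\frac2L .$$

For $b\in\{0,1\}^n$, define $y(b)\in V^*$ by $y_i(b)=v_i+(2b_i-1)\rho$. As in Fudenberg and Maskin (1991), a deterministic sequence of profiles can track this payoff. We call the sequence a *script*.

**Lemma 1.** *For each $b$ there are $g_0(b),\dots,g_{L-1}(b)\in A$ such that, for all $i$ and all $t\le L$,*

$$\Big|\sum_{s<t}\omega_s\big(u_i(g_s(b))-y_i(b)\big)\Big|\le\frac{2n}L .$$

*Proof.* See Appendix A.1. ∎

## 3 Delayed Monitoring

The *report* on period $t$ is the pair $(t,a_t)$. It reaches player $j$ at the end of period $t+\tau_{j,t}$, where $\tau_{j,t}\in\{0,1,\dots,\infty\}$. A player knows his own actions, his reports and their arrival times. He observes nothing else.

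**Assumption 1.** *The vectors $(\tau_{1,t},\dots,\tau_{n,t})$ are independent and identically distributed over $t$, and independent of the players' randomisation.*

A *node* at time $t$ lists all actions and all deliveries before period $t$. The actions are arbitrary, and the pattern of deliveries must have positive probability.

We will construct a profile in which each player's strategy is a best reply from every node. Such a profile is a sequential equilibrium. Indeed, there are countably many information sets, each with finitely many nodes. Along completely mixed profiles converging to ours, a diagonal argument gives a subsequence on which all beliefs converge. The limiting beliefs are consistent, and optimality at every node implies optimality under them.

### 3.1 Bounding the Missing Reports

The number of reports from the current block that player $j$ lacks at time $t$ is

$$S_{j,t}=\sum_{s=0}^{t-1}\mathbf 1\{s+\tau_{j,s}\ge t\}.$$

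The next lemma adapts Lemma 1 of Howson et al. (2021); see also Joulani et al. (2013). Truncating the mean allows for infinite lags. Put

$$\mu=\max_j\mathbb E\Big[\min\Big\{\tau_j,\frac1{1-\delta}\Big\}\Big],\qquad \psi=\big\lceil2\mu+\log_2(nL^2)\big\rceil .$$

**Lemma 2.** *With probability at least $1-1/L$, we have $S_{j,t}\le\psi$ for all $j$ and all $t<L$. Moreover, $\mathbb P(\tau_j>L)\le\mu/L$.*

*Proof.* The indicators in $S_{j,t}$ are independent, and their means sum to $\sum_{r=1}^t\mathbb P(\tau_j\ge r)\le\mu$. Hence

$$\mathbb P(S_{j,t}>\psi)\le2^{-\psi}\,\mathbb E\big[2^{S_{j,t}}\big]\le2^{-\psi}e^\mu\le\frac1{nL^2}.$$

A union bound gives the first claim. The second is Markov's inequality. ∎

## 4 Protocols for Delayed Monitoring

Both constructions describe play in a single block. We first state what such a description must achieve.

The *monitor* of player $i$ is $m(i)=i+1$ modulo $n$. In period $0$ of a block, each player is meant to play $0$ or $1$. Set $b_i=1$ if $m(i)$ plays $1$ and $b_i=0$ otherwise, and write $\varepsilon_i=2b_i-1$. This bit decides whether $i$ is to receive a high or a low payoff.

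A *protocol* prescribes behaviour in periods $1,\dots,L-1$, using only the player's information about the current block. It has a *closing time* $F<L$. It also specifies a *score* $\hat U_i$, which estimates $i$'s payoff before $F$, and an event $X_i$ on which $i$ is *excused*. The monitor must be able to compute both from his own actions in the block and from the block's reports that reach him with lag at most $L$. Let $p_i=\mathbb P(\tau_{m(i)}\le L)$.

A *situation* for $i$ is either a node in periods $1,\dots,L-1$, or the start of the block together with arbitrary bits played by the other players. From a situation, the others follow the protocol and $i$ behaves arbitrarily. We say that $i$ *conforms* if he follows the protocol, choosing either bit in period $0$ if that period has not been played.

For $B\ge1$, a protocol is *$B$-admissible* if the following hold for every $i$.

* **(C1)** From any situation before $F$, $\mathbb P(X_i)$ does not depend on $i$'s behaviour. From the start, it equals a number $q_i\le\rho/(16B)$ that does not depend on the bits.
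* **(C2)** From any situation before $F$, conforming maximises $\mathbb E[\sum_{t<F}\omega_tu_i(a_t)-\hat U_i]$. From the start, the maximum is zero.
* **(C3)** From any situation before $F$, almost surely either $X_i$ holds or $\varepsilon_i(\hat U_i-v_i)\ge3\rho/4$.
* **(C4)** From any situation at or after $F$, the law of $(\hat U_i,\mathbf 1_{X_i})$ does not depend on $i$'s behaviour.
* **(C5)** We always have $|\hat U_i-v_i|\le B$, and $2(L-F)/(Lp_i)\le\rho/8$.

**Lemma 3.** *If there is a $B$-admissible protocol and $16B(1-\delta)L\le\rho$, then $v$ is a sequential equilibrium payoff.*

*Proof.* See Appendix A.2. ∎

Our two protocols share some conventions. Each player begins the block *sound*. He becomes unsound for the rest of it if he takes an action that the protocol does not allow, or if his own lags fail a stated test. He always knows whether he is sound. From period $F$ onwards, he plays $0$ if he was sound at time $F$ and $1$ otherwise.

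Each player $j$ forms an estimate $\hat b^j$ of $b$. He *reacts to* player $k$ by playing $\bar a^k_j$ if $\hat b^j_k=1$, and by drawing from $\alpha^k_j$ if $\hat b^j_k=0$.

Both scores have the form

$$\hat U_i=\sum_{t<F}\omega_t\big[\beta_t+W_t(w_t-\beta_t)\big].\tag{1}$$

Here $W_t\ge0$ is an importance weight and $\beta_t$ is a reference value. There is also an event $D_t$, on which the monitor regards $i$ as detected. Both $\beta_t$ and $D_t$ are determined before period $t$. We set

$$w_t=\begin{cases}\bar v_i&\text{on }D_t\setminus X_i\text{, if }b_i=1,\\ u_i(a_{i,t},\alpha^i)&\text{on }D_t\setminus X_i\text{, if }b_i=0,\\ u_i(a_t)&\text{otherwise.}\end{cases}$$

The weights may depend on fair coins that the monitor tosses to select periods for inspection.

**Lemma 4.** *Condition (C2) holds if the following are true from every situation before $F$.*

1. *$X_i$ and all the $W_t$ are functions of the situation, the lags and the monitor's coins.*
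2. *If period $t$ has not been played, then $W_t$ has mean one. It depends only on the lags of periods $s\ge t$ and on coins tossed after $t$.*
3. *On $D_t\setminus X_i$, every $j\ne i$ has $\hat b^j_i=b_i$ and reacts to $i$ in period $t$, and the protocol tells $i$ to play $\bar a^i_i$.*

*Proof.* See Appendix A.3. ∎

### 4.1 Active Monitoring

In the first protocol, players use each report as soon as it arrives. Let $M=5\psi+1$ and $F=L-1$. Let $\tilde g(b)$ be the script $g(b)$ with its first $M$ profiles replaced by the profile in which each $m(k)$ plays $b_k$. For $t\ge M$, define the total counter

$$N_{j,t}=\#\{s<t:a_s\ne\tilde g_s(\hat b^j)\}.$$

The observed counter $N'_{j,t}$ counts those of these periods whose reports $j$ holds at time $t$.

> **Protocol 1: Active Monitoring (player $j$)**
>
> **Lag test.** Become unsound as soon as $S_{j,t}>\psi$. When unsound, play $\bar a^j_j$ in every period before $F$, in place of the actions below.
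>
> 1. For $t<M$, repeat the action played in period $0$.
> 2. At time $M$, set $\hat b^j_k=1$ if $m(k)$ plays $1$ in at least half of the reports received, and $\hat b^j_k=0$ otherwise.
> 3. At the first $t\ge M$ with $N'_{j,t}>0$, name a *suspect*: the lowest-numbered player who departs from $\tilde g(\hat b^j)$ in a received report.
> 4. For $M\le t<F$, follow $\tilde g(\hat b^j)$ if $N'_{j,t}\le\psi$. Otherwise, react to the suspect.

A sound player follows his own script until after he has named a suspect, so he never suspects himself.

**Theorem 1 (Active Monitoring).** *Under Assumption 1, every $v\in V_\rho$ is a sequential equilibrium payoff, provided that*

$$\rho\ge120\sqrt{(1-\delta)\Big(\mu+n+\log_2\frac1{1-\delta}\Big)} .$$

*Proof.* Take $B=2$ and $L=\lfloor\rho/(32(1-\delta))\rfloor$, so that $16B(1-\delta)L\le\rho$. We have $n+\psi\le2(\mu+n+\log_2\frac1{1-\delta})$. The hypothesis therefore gives

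$$L\ge\frac{\rho}{64(1-\delta)}\ge\frac{100(n+\psi)}\rho .\tag{2}$$

In particular $M<F$. Lemma 2 gives $p_i\ge1/2$ and $1/p_i-1\le\psi/L$.

Fix $i$ and write $m=m(i)$. Let $t^*$ be the first $t\in[M,F)$ with $N'_{m,t}>2\psi$, or $F$ if there is none. The following lemma shows that the players are out of step for only $O(\psi)$ periods.

**Lemma 5.** *Suppose that every $j\ne i$ is sound at time $F$. Then, whatever $i$ does:*

1. *$\hat b^j_i=b_i$ for every $j\ne i$;*
2. *at most $3\psi+1$ periods in $[M,t^*)$ depart from $g(\hat b^m)$;*
3. *throughout $[t^*,F)$, every $j\ne i$ reacts to $i$, and $i$ is unsound.*

*Proof.* For $j\ne i$, soundness gives

$$N_{j,t}-\psi\le N'_{j,t}\le N_{j,t}.\tag{3}$$

At time $M$, each such player holds at least $4\psi+1$ reports. Sound players repeat their bits, so every bit not sent by $i$ is read correctly. This proves the first claim.

If $t^*>M$, then $N'_{m,t^*-1}\le2\psi$, and so $N_{m,t^*-1}\le3\psi$. Adding period $t^*-1$ proves the second claim.

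For the third claim, assume $t^*<F$. There are two cases.

Suppose that two players other than $i$ disagree about the bit that $i$ sent. Then in the first $M$ periods, $i$ played $1$ at least $2\psi+1$ times and other actions at least $2\psi+1$ times. By (3), $N'_{j,M}>\psi$ for every $j\ne i$. All departures so far are by $i$, so all these players react to $i$ from time $M$.

Suppose instead that they all have the same estimate, and hence the same total counter $N_t$. Let $t_0\le t^*$ be the first time at which one of their observed counters exceeds $\psi$. Before $t_0$, only $i$ departs from the script. Since $N_{t_0}>\psi$, inequality (3) shows that every $j\ne i$ has seen a departure by time $t_0$. So they all suspect $i$. For $t\ge t^*$ we have $N_t>2\psi$, and (3) shows that they all react.

Finally, if $i$ were sound at time $t^*$, all players would have read $b$ correctly. By induction on time, nobody would have left the script. This contradicts $N'_{m,t^*}>0$. ∎

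We now define the score. Player $i$ is excused unless $\tau_{m,F}\le L$ and every $j\ne i$ plays $0$ in period $F$. In (1), take

$$\beta_t=0,\qquad W_t=\frac{\mathbf 1\{\tau_{m,t}\le L\}}{p_i},\qquad D_t=\{t\ge t^*\}.$$

*Condition (C1).* From a situation before $F$, a player who follows the protocol can become unsound only through his lags. So $X_i$ is a function of the situation and the lags. From the start, it depends on the lags alone, and Lemma 2 and (2) give $q_i\le(1+\mu)/L\le\psi/L\le\rho/32$.

*Condition (C2).* Outside $X_i$, every $j\ne i$ is sound at time $F$. Lemma 5 then gives the third hypothesis of Lemma 4. The first two follow from the preceding paragraph and the definition of $W_t$.

*Condition (C3).* Suppose that $X_i$ fails. Write $y_i=y_i(\hat b^m)=v_i+\varepsilon_i\rho$, and define

$$r_t=u_i(g_t(\hat b^m))\ \text{ for }t<t^*,\qquad r_t=y_i\ \text{ for }t\ge t^*.\tag{4}$$

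By Lemma 1, $\sum_{t<L}\omega_tr_t$ is within $2n/L$ of $y_i$. On $[t^*,F)$ we have $\varepsilon_i(w_t-r_t)\ge0$, because $\underline v_i\le y_i\le\bar v_i$. Before $t^*$, we have $w_t=r_t$ in all but at most $M+3\psi+1$ periods. Allowing also for period $F$,

$$\varepsilon_i\Big(\sum_{t<F}\omega_tw_t-v_i\Big)\ge\rho-\frac{2(n+8\psi+3)}L .$$

Since $m$ is sound, at most $\psi$ of the weights $W_t$ vanish. The others exceed one by at most $\psi/L$. Thus $\hat U_i$ is within $2\psi/L$ of $\sum_{t<F}\omega_tw_t$, and (2) gives

$$\varepsilon_i(\hat U_i-v_i)\ge\rho-\frac{18(n+\psi)}L\ge\frac{3\rho}4 .$$

*Conditions (C4) and (C5).* Neither $\hat U_i$ nor $X_i$ involves $i$'s action in period $F$. Also, $\hat U_i\in[0,2]$ and $2/(Lp_i)\le4/L\le\rho/8$.

Lemma 3 completes the proof. ∎

### 4.2 Lazy Monitoring

If a large fraction of reports is lost, then $\psi$ is comparable to $L$ and Theorem 1 says nothing. In the second protocol, players wait until the end of an epoch and then check whether they hold the same evidence.

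Fix an integer $d\ge0$ such that $p=\mathbb P(\max_j\tau_j\le d)>0$. Period $t$ is *timely for* $j$ if $\tau_{j,t}\le d$.

A *run* consists of $K$ periods. Each player sends one bit in it, by playing the bit in the first period and repeating that action. A *broadcast* is a sequence of runs followed by $d$ periods in which everybody plays $0$.

Player $j$ *hears* a broadcast if each of its runs contains a period that is timely for him. He then reads each run from its earliest such period, treating any action other than $1$ as $0$. If he does not hear the broadcast, he reads every bit as $0$. Hearing depends only on the lags.

> **Protocol 2: Lazy Monitoring (player $j$)**
>
> **Lag test.** Become unsound on failing to hear a broadcast. When unsound, play $\bar a^j_j$ in Step 3(a), but continue to follow the other steps.
>
> 1. Broadcast the bit chosen in period $0$.
> 2. Broadcast $K$ bits, declaring which periods of that first run were timely. For each $k\ne j$, read $k$'s first bit again from the earliest period declared timely by all players other than $k$, if there is one and its report is held. These readings and the player's own bit form $\hat b^j$.
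> 3. Repeat for $J$ epochs:
>    * **(a)** For $\ell=2^h$ *play periods*, follow $g(\hat b^j)$. If somebody has been convicted, react to him instead.
>    * **(b)** Broadcast $h$ fair coins. The bits of $m(k)$ name a play period $s_k$ of this epoch.
>    * **(c)** Broadcast $n$ bits. The $k$-th is $1$ exactly when (b) was heard and the period read as $s_k$ was timely.
>    * **(d)** If nobody has been convicted, convict the first $k\ne j$, if any, such that all players other than $k$ sent $1$ in run $k$ of (c) and the report on $s_k$ shows $k$ departing from $g(\hat b^j)$.
> 4. Close the block with one run, starting at $F=L-K$.

Convictions are private: each player applies Step 3(d) to his own readings. The block length is $L=J\ell+Q$, where

$$Q=2K+K^2+2d+J\big((h+n)K+2d\big)$$

is the number of periods other than play periods.

**Lemma 6.** *Suppose that every $j\ne i$ is sound at time $F$, and that some period of the first run is timely for all of them. Then they share one estimate $\hat b$, with $\hat b_i=b_i$. They convict nobody except $i$. They all convict $i$ in the first epoch in which $s_i$ is timely for all of them and $i$ departs from $g(\hat b)$ in period $s_i$. After that epoch, $i$ is unsound.*

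*Proof.* These players hear every broadcast and their runs are constant, so they read one another's bits correctly. In Step 2, they all read $i$'s bit from the same report. Hence their estimates agree.

Until one of them convicts, they all follow the script in every play period. So none of them can convict a player other than $i$, whatever $i$ broadcasts. The test for $i$ uses only bits sent by players other than $i$, and one report that they all hold when they all send $1$. It therefore gives them the same answer, as stated.

If $i$ were sound at the end of that epoch, all $n$ players would have read $b$ correctly. By induction on epochs, nobody would have left the script or been convicted, which is a contradiction. ∎

**Theorem 2 (Lazy Monitoring).** *There is an absolute constant $c>0$ with the following property. Let $\Lambda=\log(e/(1-\delta))$. Under Assumption 1, every $v\in V_\rho$ is a sequential equilibrium payoff, provided that*

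$$(1-\delta)\Big(d+\frac{n\Lambda^2}p\Big)\le c\,(p\rho)^3 .$$

*Proof.* Take $B=5/p$, $K=\lceil2\Lambda/p\rceil$ and $J=\lceil48/(p\rho)\rceil$. Let $\ell$ be the largest power of two with $J\ell\le p\rho/(160(1-\delta))$. For small $c$, it exists and is at least two, and $J\ell>p\rho/(320(1-\delta))$.

Since $h\le2\Lambda$, we have $Q=O\big((d+n\Lambda^2/p)/(p\rho)\big)$. For small $c$, the hypothesis therefore gives $Q\le p\rho J\ell/24$. Thus $L\le2J\ell$, so $16B(1-\delta)L\le\rho$, and

$$\frac{2n}L\le\frac{2Q}{pL}\le\frac\rho{12},\qquad\frac4{pJ}\le\frac\rho{12}.\tag{5}$$

The probability that some run has no period timely for everybody is at most

$$Le^{-pK}\le1-\delta\le\frac{\rho}{16B}.\tag{6}$$

Fix $i$ and write $m=m(i)$. Player $i$ is excused unless both of the following hold:

* The closing run has a period timely for $m$, and every $j\ne i$ plays $0$ in the earliest one.
* According to $m$'s readings in Step 2, some period of the first run was timely for every $j\ne i$.

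For each epoch, let $Y$ indicate that $s_i$ is timely for $m$ and that $m$ reads $1$ from every $j\ne i$ in run $i$ of (c). If the players other than $i$ follow Steps 3(b) and 3(c), then $Y=1$ exactly when $s_i$ is timely for all of them, they all hear (b), and $m$ hears (c). These events involve disjoint sets of periods. So the probability $\pi_i$ that all three occur is the same for each value of $s_i$, and $\pi_i\ge p/2$ by (6).

We define the score (1) as follows. Outside play periods, take $\beta_t=0$, $D_t=\emptyset$ and $W_t=\mathbf 1\{\tau_{m,t}\le L\}/p_i$, noting that $p_i\ge p$. In a play period, let $D_t$ be the event that $m$ has already convicted $i$, and take

$$W_t=\frac{\ell\,\mathbf 1\{s_i=t\}\,Y}{\pi_i},\qquad\beta_t=\begin{cases}u_i(g_t(\hat b^m))&\text{outside }D_t,\\ \bar v_i&\text{on }D_t\text{, if }b_i=1,\\ \underline v_i&\text{on }D_t\text{, if }b_i=0.\end{cases}$$

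Each epoch has at most one play period with a nonzero *inspection term* $\omega_tW_t(w_t-\beta_t)$. Its absolute value is at most $(2/L)(2\ell/p)\le4/(pJ)$.

*Condition (C1).* From a situation before $F$, the event $X_i$ fails exactly when the hypotheses of Lemma 6 hold. This depends only on the situation and the lags. From the start it depends on the lags alone, and (6) bounds $q_i$.

*Condition (C2).* The bits sent in run $i$ of (c) by players other than $i$ depend only on the situation, the lags and $m$'s coins. The same is therefore true of each $W_t$. For a period not yet played, the description of $Y$ above gives the second hypothesis of Lemma 4. Lemma 6 gives the third.

*Condition (C3).* Suppose that $X_i$ fails. Let $t^*$ be the first period after $i$ is convicted, or $L$ if he never is, and define $r_t$ by (4). In play periods, $\varepsilon_i(\beta_t-r_t)\ge0$. Each of the other $Q$ periods contributes to $\hat U_i$ an amount within $2/(pL)$ of $\omega_tr_t$.

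It remains to consider the inspection terms. In an epoch that ends with $i$ still unconvicted, Lemma 6 shows that $Y=1$ implies that period $s_i$ is on script. The inspection term is then zero. After the conviction, $\varepsilon_i(w_t-\beta_t)\ge0$. Only the convicting epoch can have the wrong sign. Lemma 1 and (5) now give

$$\varepsilon_i(\hat U_i-v_i)\ge\rho-\frac{2n}L-\frac{2Q}{pL}-\frac4{pJ}\ge\frac{3\rho}4 .$$

*Conditions (C4) and (C5).* Neither $\hat U_i$ nor $X_i$ involves $i$'s closing actions, and the others' closing actions do not respond to them. The inspection terms total at most $4/p$ in absolute value, and the rest of the score lies in $[0,1/p]$. Hence $|\hat U_i-v_i|\le5/p$. Finally, $2K/(Lp_i)\le\rho/12$ by (5).

Lemma 3 completes the proof. ∎

### 4.3 Discussion

The two theorems answer the questions of Section 1.1.

**Corollary 1.** *Let $n\ge2$ and let $v$ lie in the interior of $V^*$. Then $v$ is a sequential equilibrium payoff for all $\delta$ close enough to one in each of the following cases.*

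1. *The lag distribution is fixed and $\mathbb P(\max_j\tau_j<\infty)>0$.*
2. *The lag distribution varies with $\delta$ and $(1-\delta)\max_j\mathbb E[\tau_j]\to0$.*

*Proof.* Choose $\rho>0$ with $v\in V_\rho$. In the first case, fix $d$ with $p>0$ and apply Theorem 2. In the second, apply Theorem 1 with $\mu\le\max_j\mathbb E[\tau_j]$. ∎

If the players' lags are independent and identically distributed, the first case excludes only the distribution under which no report ever arrives. Table 1 compares the results that use no communication.

| Result | Players | Lost reports | Wrong reports | Lags as $\delta\to1$ |
|---|---|---|---|---|
| Fudenberg et al. (2014) | $2$ | rare | rare | fixed distribution |
| Theorem 1 | any number | rare | none | $\mu=o(1/(1-\delta))$ |
| Theorem 2 | any number | any rate with $p>0$ | none | $d=o(1/(1-\delta))$, $p$ fixed |

*Table 1: Folk theorems with unbounded private lags and no cheap talk.*

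Active monitoring has the better rate. Without lags, it recovers up to a logarithm the rate $\sqrt{1-\delta}$ that Hörner and Takahashi (2016) obtain for perfect monitoring. Lazy monitoring gives only a cube root, but it tolerates heavy losses, which Fudenberg et al. (2014) exclude even for two players. Their theorem does allow a small probability of a wrong signal, so our results do not contain it.

## 5 The Limits of Patience

The second case of Corollary 1 cannot be extended to expected lags of order $1/(1-\delta)$, however small the constant.

**Proposition 1.** *For every $n\ge2$ and $\kappa>0$, there is a game in which $V^*$ has nonempty interior and the following holds. If every lag equals $d$ and $(1-\delta)d\ge\kappa$, then $\underline v$ is the only Nash equilibrium payoff.*

*Proof.* Choose $\eta\in(e^{-\kappa},1)$. Let $A_i=\{0,1\}$ and

$$u_i(a)=\frac12\Big(\frac1{n-1}\sum_{j\ne i}a_j+\eta(1-a_i)\Big).$$

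Then $\underline v_i=\eta/2$. The linear part of $u$ has eigenvalues $(1-\eta)/2$ and $-(\eta+1/(n-1))/2$, so it is invertible. The image of the centre of $[0,1]^n$ gives each player $(1+\eta)/4>\underline v_i$, and is therefore interior to $V^*$.

Fix a Nash equilibrium and let $x_{i,t}=\mathbb P(a_{i,t}=1)$. If $i$ switches to $0$ for ever from period $t$, the others' play is unchanged up to and including period $t+d$. This switch is not profitable, so

$$\eta\sum_{s\ge t}\delta^sx_{i,s}\le\sum_{s>t+d}\frac{\delta^s}{n-1}\sum_{j\ne i}x_{j,s}.$$

Let $H_t=\sum_i\sum_{s\ge t}\delta^{s-t}x_{i,s}$. Summing over $i$ gives $\eta H_t\le\delta^{d+1}H_{t+d+1}\le e^{-\kappa}\sup_sH_s$. The supremum is finite and $\eta>e^{-\kappa}$, so it is zero. Everybody always plays $0$. ∎

## 6 Conclusion

Private random lags do not overturn the folk theorem for any number of players, provided that reports are accurate. When the expected lag is small relative to the horizon $1/(1-\delta)$, few reports are missing at once, and a bound on that number lets players coordinate a punishment without common knowledge of the offence. When many reports are lost, periodic inspections take the place of that bound.

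We have not treated three or more players whose reports are both late and occasionally wrong. Our argument uses the fact that a player knows when his information is poor, which fails in that model. We also do not know the best rate of convergence as a function of the lag.

## A Missing Proofs

### A.1 Construction of the Scripts

*Proof of Lemma 1.* By Carathéodory's theorem, $y(b)=\sum_{k=0}^n\lambda_ku(a^k)$ for some profiles $a^k$ and convex weights $\lambda_k$. We assign the periods to indices $k$ in order. Before period $t$, let $\Delta_k$ be $\lambda_k\sum_{s<t}\omega_s$ minus the weight already assigned to $k$. These numbers sum to zero. Assign period $t$ to an index with $\Delta_k\ge0$, and set $g_t(b)=a^k$.

By induction, $\Delta_k\ge-2/L$ at all times. At most $n$ of the $\Delta_k$ are negative, so their negative parts total at most $2n/L$. Their positive parts have the same total. The sum in the lemma equals $-\sum_k\Delta_ku_i(a^k)$, and $u_i\in[0,1]$. ∎

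### A.2 From Protocols to Equilibria

*Proof of Lemma 3.* We first turn the score into a nonnegative charge. We then use the charge to update the bits.

**The charge.** Fix $i$ and drop it from the notation where no confusion arises. Define

$$R=\sum_{t\ge F}\omega_tu_i(a_t)\frac{\mathbf 1\{\tau_{m(i),t}\le L\}}{p_i},\qquad\Phi=\varepsilon(\hat U-v_i)-\frac{5\rho}8+2B(\mathbf 1_X-q),$$

$$C=\max\{\Phi,0\}+\frac\rho8+\varepsilon R .$$

By (C5), $0\le R\le\rho/8$ and $\Phi\le3B$. Hence $0\le C\le4B$ after every history. Put

$$U=\sum_{t<L}\omega_tu_i(a_t),\qquad Z=v_i+\frac{\varepsilon\rho}2,\qquad G=U-Z-\varepsilon C .$$

We claim that conforming maximises $\mathbb E[G]$ from every situation, and that the maximum from the start is zero.

The expectation of $\sum_{t\ge F}\omega_tu_i(a_t)-R$ does not depend on $i$'s behaviour. The terms for periods already played are functions of the situation and the lags. Each later term has mean zero, because $a_t$ is independent of the lags of period $t$. From a situation at or after $F$, this and (C4) show that all behaviours give the same $\mathbb E[G]$.

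From a situation before $F$, we have $\Phi\ge0$ almost surely. Indeed, $2Bq\le\rho/8$ by (C1). Outside $X$, the inequality follows from (C3). On $X$, we have $\Phi\ge B-3\rho/4>0$. Consequently,

$$G=\Big(\sum_{t<F}\omega_tu_i(a_t)-\hat U\Big)+\Big(\sum_{t\ge F}\omega_tu_i(a_t)-R\Big)-2B\varepsilon(\mathbf 1_X-q).$$

The claim now follows from (C1) and (C2).

**The strategies.** Use a superscript $k$ for quantities in block $k$. Players follow the protocol in every block. In blocks $0$ and $1$, they choose their first bits with fair coins. Let $\gamma=\delta^{2L}$. At the start of block $k+2$, player $m(i)$ plays $1-b_i^k$ with probability

$$\frac{1-\gamma}{\gamma\rho}\,C_i^k,$$

and plays $b_i^k$ otherwise. Every report from block $k$ with lag at most $L$ has arrived by then, so he can compute this number. It lies in $[0,1]$, because $1-\gamma\le2L(1-\delta)\le\rho/(8B)$ and $\gamma\ge1/2$.

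**Optimality.** Fix a node in block $k_0$ and any continuation strategy for $i$. Changing the bit moves $Z$ by $-\varepsilon\rho$. So for $k\ge k_0$,

$$\gamma\,\mathbb E[Z^{k+2}-Z^k]=-(1-\gamma)\,\mathbb E[\varepsilon^kC^k],$$

and hence

$$(1-\gamma)\,\mathbb E[U^k]=\mathbb E[Z^k-\gamma Z^{k+2}]+(1-\gamma)\,\mathbb E[G^k].$$

Multiply by $\delta^{(k-k_0)L}$ and sum over $k\ge k_0$. All variables are bounded and the terms in $Z$ telescope, giving

$$\sum_{k\ge k_0}\delta^{(k-k_0)L}\,\mathbb E[U^k]=\frac{\mathbb E[Z^{k_0}+\delta^LZ^{k_0+1}]}{1-\gamma}+\sum_{k\ge k_0}\delta^{(k-k_0)L}\,\mathbb E[G^k].\tag{7}$$

The left side is an increasing affine function of $i$'s continuation payoff. He cannot affect the first term on the right. Each of its two bits has either been played already, or will be drawn with a probability determined by lags and by actions before block $k_0$.

The claim applies to $G^{k_0}$ at the given node, after conditioning on the others' bits if the node is the start of the block. It applies to each later $G^k$ after conditioning on the node at the start of block $k$ and on the others' bits. Late reports from earlier blocks act only as private randomisation for $i$, since the protocol ignores them and their lags are independent of the current block.

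The prescribed strategy conforms in every block, so it maximises all the terms $\mathbb E[G^k]$ simultaneously. It is therefore a best reply from every node. By Section 3, the profile is a sequential equilibrium.

**The payoff.** At the initial node, $\mathbb E[G^k]=0$ for all $k$ and $\mathbb E[Z^0]=\mathbb E[Z^1]=v_i$. By (7), player $i$ receives

$$(1-\delta^L)\sum_{k\ge0}\delta^{kL}\,\mathbb E[U^k]=\frac{(1-\delta^L)(1+\delta^L)}{1-\delta^{2L}}\,v_i=v_i .\qquad∎$$

### A.3 Incentives Under the Scores

*Proof of Lemma 4.* By (1), the quantity in (C2) is the expectation of

$$\sum_{t<F}\omega_t\Big[(1-W_t)\big(u_i(a_t)-\beta_t\big)-W_t\big(w_t-u_i(a_t)\big)\Big].$$

For a period already played, the summand is a function of the situation, the lags and the monitor's coins. Player $i$ cannot affect its law.

Now take a period $t$ not yet played. By the second hypothesis, $W_t$ has mean one and is independent of $(a_t,\beta_t)$. So the first product has mean zero. The second product vanishes outside $D_t\setminus X_i$. There are two cases.

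If $b_i=1$, then on $D_t\setminus X_i$ the second product equals $W_t(\bar v_i-u_i(a_t))\ge0$. When $i$ conforms, the third hypothesis gives $a_t=\bar a^i$, so the product is zero.

If $b_i=0$, condition on all lags, all the monitor's inspection coins and all actions before $t$. This fixes $W_t$, $D_t$ and $X_i$. On $D_t\setminus X_i$, the other players draw from $\alpha^i$, independently of $a_{i,t}$. Hence $w_t-u_i(a_t)$ has conditional mean zero, whatever $i$ does.

Every period not yet played therefore contributes at most zero in expectation, with equality when $i$ conforms. From the start of the block there are no other periods, so the maximum is zero. ∎
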